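# First-stage mappings of multistage stochastic linear complementarity problems: how many stages and how many variables are needed

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which mappings on $\mathbb R^n$ remain when all stages but the first are eliminated from a strongly monotone multistage stochastic linear complementarity problem with bounded data and adjacent-stage coupling. We call a family of such problems universal if its first-stage mappings approximate every continuous monotone mapping on compact sets. We first show that three stages of dimensions $n$, $2n+1$ and $1$ are universal, while for $n\ge2$ two stages of any fixed dimensions are not. We then let the number of stages be arbitrary. Later stages of dimension $n+1$ are universal, even with deterministic data. Later stages of dimension at most $n$ are not universal when $n\ge16$, whatever the distribution, and they already fail for $n\ge2$ when the data are deterministic.

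**Keywords** Multistage · Stochastic complementarity problems · Monotone mappings · Universal approximation · Rigidity

**Mathematics Subject Classification (2020)** 90C15 · 90C33 · 47H05

## 1 Introduction

Multistage stochastic complementarity problems describe equilibria in which decisions alternate with observations. Usually only the first decision is implemented at once, and the later stages matter through their effect on it. Eliminating them leaves a finite-dimensional complementarity problem, whose mapping we call the *first-stage mapping*.

The properties of this mapping are central to the theory. In [14], Rockafellar and Wets formulated multistage stochastic variational inequalities. In [3], Chen, Sun and Xu showed that eliminating the second stage of a stochastic linear complementarity problem (SLCP) preserves strong monotonicity. In [2], Chen, Shapiro and Sun treated nonlinear two-stage problems. In [10], Jiang, Sun and Zhou studied any number of stages, each coupled only to its neighbours, and used the elimination to analyze sample average approximation (SAA). For convenience of notation, they give every stage the same dimension $n$.

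We consider the converse question. Is monotonicity all that survives the elimination, or does the first-stage mapping retain a trace of the linearity of the model, the number of stages and their dimensions?

The closest earlier results concern networks. In [5], Eaves and Lemke related piecewise linear systems to linear complementarity problems without monotonicity. In [4], Chua and Curtin synthesized reciprocal piecewise linear resistors. Recently, Goujon [7] and Murari, Furuya and Schönlieb [12] proved universality theorems for 1-Lipschitz networks. Such mappings correspond to monotone ones through Minty's transformation [11]. In [9], Hanin and Sellke found the minimal width $n+1$ for unconstrained scalar ReLU networks. That result does not cover our setting, where the stages act on each other in both directions, the scenario tree may branch without limit, and the whole system must be monotone. We know of no earlier determination of the number or size of the stages needed in this setting.

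The contributions are as follows.

- When the stage dimensions are bounded in terms of $n\ge2$, the least universal number of stages is three (Theorems 1 and 3).
- When the number of stages is free and $n\ge16$, the least universal stage dimension is $n+1$ (Theorems 2 and 4). For deterministic data this holds for all $n\ge2$.

In particular, equal stage dimensions are a real restriction on linear models. For $n\ge16$, one smooth strongly monotone mapping stays a fixed distance from all of them, uniformly in the horizon, the distribution and the condition number. One more variable per stage removes the gap.

Section 2 introduces the model. Section 3 constructs the universal families, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Models and properties of multistage SLCPs

### 2.1 Models of multistage SLCPs

Let $\xi_1,\dots,\xi_T$ be random vectors with $\xi_1$ deterministic. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and let $\mathbb E_t$ be the conditional expectation given $\xi_{[t]}$. We consider

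$$0\le x_t\ \perp\ w_t:=C_tx_{t-1}+A_tx_t+\mathbb E_t[B_{t+1}x_{t+1}]+h_t\ge0,\qquad t=1,\dots,T. \tag{1}$$

The decision $x_t\in\mathbb R^{n_t}$ and the bounded data $A_t,B_t,C_t,h_t$ are measurable functions of $\xi_{[t]}$. Terms with $x_0$ or $x_{T+1}$ are absent. We put $n=n_1$ and call $\max_{t\ge2}n_t$ the *width*. Let $M(\xi)$ be the block tridiagonal matrix with $t$th block row $(C_t,A_t,B_{t+1})$. We use the following uniform version of [10, Assumption 2].

**Assumption 1** *There is $\eta>0$ such that, almost surely, $d^\top M(\xi)d\ge\eta\|d\|^2$ for all $d$.*

A *problem* will always mean a system (1) satisfying Assumption 1. The modulus and the bound on the data may vary between problems. The first-stage mapping $\hat F(x)$ is the value of $w_1$ when $x_1=x\in\mathbb R^n$ and stages $2,\dots,T$ are solved.

**Definition 1** A family of problems is *universal* if, for every continuous monotone $F:\mathbb R^n\to\mathbb R^n$, compact $X\subset\mathbb R^n$ and $\epsilon>0$, some member satisfies $\max_X\|\hat F-F\|<\epsilon$.

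### 2.2 Elimination of stages

Below, $\Delta$ denotes the difference between the values of a quantity at two arguments.

**Lemma 1** *Under Assumption 1, stages $t,\dots,T$ have a unique solution for each $t\ge2$ and each given $x_{t-1}=x$. Write $y$ and $w$ for the resulting $x_t$ and $w_t$. There are Lipschitz monotone mappings $G_t(\cdot,\xi_{[t]})$ on $\mathbb R^{n_{t-1}}$, with $G_{T+1}=0$, and linear mappings $L_t(\cdot,\cdot,\xi_{[t]})$ such that*

$$\langle\Delta x,\Delta G_t(x)\rangle=\|L_t(\Delta x,\Delta y)\|^2-\langle\Delta y,\Delta w\rangle+\mathbb E_t\langle\Delta y,\Delta G_{t+1}(y)\rangle. \tag{2}$$

*Moreover, $G_t(x)$ is linear in $(x,y)$, and there is a positive definite, possibly nonsymmetric, matrix $\tilde A$ such that*

$$\hat F(x)=\tilde Ax+h_1+\mathbb E[G_2(x)]. \tag{3}$$

*Proof* Put $N_t=(B_t^\top+C_t)/2$ and $R_{T+1}=0$, and define backwards

$$P_t=\tfrac12(A_t+A_t^\top)-\mathbb E_tR_{t+1},\qquad R_t=N_t^\top P_t^{-1}N_t.$$

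To see inductively that $P_t\succeq\eta I$, fix $d_t$. Put $d_s=0$ for $s<t$ and $d_s=-P_s^{-1}N_sd_{s-1}$ for $s>t$. Then $d_t^\top P_td_t=\mathbb E_t[d^\top Md]\ge\eta\|d_t\|^2$.

Suppose that $G_{t+1}(x_t)=B_{t+1}x_{t+1}+R_{t+1}x_t$ is monotone, uniformly Lipschitz and bounded at the origin. Then

$$w=C_tx+(A_t-\mathbb E_tR_{t+1})y+\mathbb E_tG_{t+1}(y)+h_t$$

is strongly monotone in $y$ with modulus $\eta$. Hence $0\le y\perp w\ge0$ has a unique solution, which is measurable, uniformly Lipschitz in $x$ and bounded at $x=0$.

Set $G_t(x)=B_ty+R_tx$. Expansion gives (2) with $L_t(x,y)=P_t^{1/2}y+P_t^{-1/2}N_tx$. Complementarity gives $\langle\Delta y,\Delta w\rangle\le0$, so $G_t$ is monotone. Finally, (3) holds with $\tilde A=A_1-\mathbb ER_2$. □

## 3 Universal families of multistage SLCPs

We first reduce approximation to finite interpolation. The *kernel* of data $(p_i,f_i)$, $i=1,\dots,N$, is the matrix

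$$K_{ij}=\langle p_i-p_j,f_i-f_j\rangle.$$

The data are *monotone* if all entries are nonnegative, and *strictly monotone* if all off-diagonal entries are positive.

We say that a system (1) *interpolates* the data if it has finitely many scenarios, every $M(\xi)$ is skew-symmetric, and there are $N$ nonanticipative policies such that:

- the $i$th policy has $x_1=p_i$ and $w_1=f_i$;
- each coordinate of $x_2,\dots,x_T$ either satisfies its complementarity condition in all $N$ policies, or has zero residual in all $N$ policies.

**Lemma 2** *Fix a format, that is, restrictions on the number of stages, their dimensions and the scenario tree. If all strictly monotone finite data can be interpolated in this format, then the problems of this format are universal.*

*Proof* Let $F$ and $X$ be as in Definition 1. After adding a small multiple of the identity, we may assume that $F$ is strictly monotone. Let $\{p_i\}$ be an $r/4$-net of the closed $r$-neighbourhood of $X$, and interpolate the data with $f_i=F(p_i)$. Translate the coordinates with zero residual so that they are nonnegative in all policies. Each policy then solves stages $2,\dots,T$.

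Replace $M$ by $M+\lambda I$, and let $F_\lambda$ be the first-stage mapping of this problem. Let $q_i$ solve $F_\lambda(q_i)+q_i=f_i+p_i$. Denote the corresponding policy by $\mathbf q$ and the $i$th original policy by $\mathbf p$. Skew-symmetry and complementarity give

$$-\|q_i-p_i\|^2\ \ge\ \mathbb E\sum_t\langle\Delta x_t,\Delta w_t\rangle=\lambda\,\mathbb E\langle\mathbf q,\mathbf q-\mathbf p\rangle\ \ge\ -\tfrac\lambda4\mathbb E\|\mathbf p\|^2.$$

Thus $(q_i,F_\lambda(q_i))\to(p_i,f_i)$ as $\lambda\downarrow0$.

Let $x\in X$ and suppose that $d=F_\lambda(x)-F(x)\ne0$. For small $\lambda$, independent of $x$, some $q_i$ lies within $r/2$ of $x+rd/\|d\|$. By monotonicity,

$$\tfrac r2\|d\|\le\langle d,q_i-x\rangle\le\langle F_\lambda(q_i)-F(x),q_i-x\rangle\le\tfrac{3r}2\|F_\lambda(q_i)-F(x)\|.$$

So $\|d\|$ is uniformly small when $r$, and then $\lambda$, are small. □

### 3.1 Three stages

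The next construction uses the affine functions that define Fitzpatrick's function [6], one in each scenario.

**Theorem 1** *For every $n\ge1$, the three-stage problems with finitely many scenarios and dimensions $(n,2n+1,1)$ are universal.*

*Proof* Let $\xi_2$ be deterministic, and let $\xi_3=j$ be uniform on $\{1,\dots,N\}$. Write $x_1=x$, $x_2=(u,v,\tau)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and $x_3=z$. With $a_j=(f_j,p_j,-1)$, set

$$w_1=v,\qquad w_2=\mathbb E[za_{\xi_3}]+\left(-\tfrac v2,\ \tfrac u2-x,\ \tfrac12\right),\qquad w_3=\langle p_j,f_j\rangle-\langle a_j,x_2\rangle.$$

The matrix of each scenario is skew-symmetric. For the $i$th policy, take $x=u=p_i$, $v=f_i$ and $\tau=\langle p_i,f_i\rangle$. Take $z=N/2$ in scenario $i$ and $z=0$ otherwise. Then $w_1=f_i$, $w_2=0$ and $w_3=K_{ij}\ge0$, with $w_3=0$ in scenario $i$. Lemma 2 applies. □

### 3.2 Width $n+1$

We now impose the same $N$ inequalities at $N$ successive stages, changing coordinates at each stage.

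**Theorem 2** *For every $n\ge1$, the deterministic problems with $n_2=\dots=n_T=n+1$ and arbitrary $T$ are universal.*

*Proof* Equip $\mathbb R^{n+1}\times\mathbb R^{n+1}$ with the form $[(y,g),(y',g')]=\langle y,g'\rangle+\langle y',g\rangle$. For strictly monotone data, put

$$\omega_i=\big((p_i,1),(f_i,-\langle p_i,f_i\rangle)\big),\qquad\text{so that}\qquad[\omega_i,\omega_j]=-K_{ij}.$$

Let $U$ be a maximal isotropic subspace, and let $\omega\notin U$ satisfy $[\omega,\omega]=0$. Then $U$ has an isotropic complement containing $\omega$. Indeed, after an isometry of the form we have $U=\{0\}\times\mathbb R^{n+1}$ and $\omega=(y,g)$ with $y\neq0$. The graph of $(gy^\top-yg^\top)/\|y\|^2$ is such a complement.

Start from $U_0=\{0\}\times\mathbb R^{n+1}$, and choose an isotropic complement $U_t\ni\omega_t$ of $U_{t-1}$ for $t=1,\dots,N$. This is possible because $\omega_1\notin U_0$ and $[\omega_{t-1},\omega_t]\ne0$. Let $U_{N+1}$ be any isotropic complement of $U_N$.

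Let the columns of $W_t$ be a basis of $U_t$. We take the standard basis for $t=0$, and first column $-\omega_t$ for $1\le t\le N$. Write $[W_t,\theta]$ for the vector of pairings of these columns with $\theta$.

The decisions are $x\in\mathbb R^n$ and $y^1,\dots,y^N\in\mathbb R^{n+1}$. Put $y^0=(x,1)$ and $y^{N+1}=0$. For $0\le t\le N$, the equations

$$[W_t,\theta^t]=y^t,\qquad[W_{t+1},\theta^t]=y^{t+1}$$

determine $\theta^t$. The difference $\theta^t-\theta^{t-1}$ pairs to zero with $U_t$, so it lies in $U_t$. Define the residual $w^t$ of $y^t$ by

$$\theta^t-\theta^{t-1}=W_tw^t.$$

It is affine in $(y^{t-1},y^t,y^{t+1})$. Writing $\theta^0=(y^0,g)$, let the first-stage residual $w^0$ consist of the first $n$ coordinates of $g$. This defines a system (1).

Its linear part is obtained by taking $y^0=(x,0)$. In that case

$$[\theta^0,\theta^0]=2\langle x,w^0\rangle,\qquad[\theta^t,\theta^t]-[\theta^{t-1},\theta^{t-1}]=2\langle y^t,w^t\rangle.$$

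Also $[\theta^N,\theta^N]=0$, since $\theta^N\in U_{N+1}$. Summation shows that $M$ is skew-symmetric.

For the $i$th policy, take $\theta^t=\omega_i$ for $t<i$ and $\theta^t=0$ for $t\ge i$. This is consistent because $[W_i,\omega_i]=0$. We obtain $x=p_i$ and $w^0=f_i$. The residual $w^i$ is the first unit vector, and the other later residuals vanish. The first coordinate of $y^t$ is $K_{ti}\ge0$ for $1\le t<i$, and it is zero for $t\ge i$. Lemma 2 applies. □

*Remark 1* If $F$ is strongly monotone with modulus $\gamma$, both constructions can be made to satisfy Assumption 1 with $\eta=\gamma$. Approximate $F-\gamma I$, add $\gamma I$ to $A_1$, and multiply the rows and columns of all later stages by a large constant.

## 4 Lower bounds for multistage SLCPs

### 4.1 Two stages

**Theorem 3** *Let $n\ge2$ and $m\ge1$. The two-stage problems with $n_2\le m$ are not universal. They fail to approximate the gradient of some smooth strongly convex function.*

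*Proof* By (3), $\hat F$ is an expectation of continuous monotone mappings $G$. Each is affine on at most $2^m$ convex polyhedra covering the space, one for each complementary basis. Restricting to a coordinate plane and projecting onto it, we may assume that $n=2$. Let $g$ be the second component of $G$.

Fix a triangle with vertices $v_1,v_2,v_3$ whose interior contains $Q=[-1,1]^2$. Put $\Sigma(G)=\sum_{i<j}\langle v_i-v_j,G(v_i)-G(v_j)\rangle$. Throughout, $c$ denotes constants depending only on the triangle. We claim that, for $0<\delta\le1$,

$$\int_{-1}^1\big(g(s,s^2)-g(s,s^2-\delta)\big)\,ds\le c\,2^m\sqrt\delta\,\Sigma(G). \tag{4}$$

Adding an affine mapping with skew-symmetric linear part changes neither side. We may therefore assume that the affine interpolant of $G$ at the vertices is linear and symmetric. It is then determined by the three nonnegative terms of $\Sigma(G)$, so $\|G(v_i)\|\le c\Sigma(G)$. The inequalities $\langle G(x),v_i-x\rangle\le\langle G(v_i),v_i-x\rangle$ now give $\|G\|\le c\Sigma(G)$ on $Q$.

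Let $P$ be the intersection of one piece with $Q$, and assume that it has positive area. Let $\ell$ be the length of its longest vertical chord. On $P$, the vertical derivative of $g$ is a constant between $0$ and $c\Sigma(G)/\ell$.

By separation, the convex set $P$ lies between two parallel lines at vertical distance $\ell$. Hence it meets the band in (4) over a set of abscissas of measure at most $2\sqrt{\ell+\delta}$. The intersection has area at most

$$2\min\{\ell,\delta\}\sqrt{\ell+\delta}\le2\sqrt2\,\ell\sqrt\delta.$$

Summing over the pieces proves (4).

Both sides of (4) are linear in $G$ and continuous for the uniform norm on the triangle. So (4) holds for $\hat F$ and for all limits of such mappings.

Let $\varphi$ be smooth and convex, with $\varphi'=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\delta,\infty)$. Let $F$ be the gradient of $\frac12\|x\|^2+\varphi(s^2-r)$, where $s,r$ are the first two coordinates of $x$. For $F$, the left side of (4) is at least $2$, while $\Sigma(F)\le c$. Thus (4) fails for small $\delta$. □

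### 4.2 Width $n$

We now state the main result.

**Theorem 4** *Let $n\ge16$. There are a smooth strongly monotone $F:\mathbb R^n\to\mathbb R^n$, a finite set $X\subset\mathbb R^n_+$ and $\epsilon>0$ such that*

$$\max_X\|\hat F-F\|\ge\epsilon$$

*for every problem of width at most $n$, with any number of stages and any distribution. For deterministic problems, the same assertion holds for every $n\ge2$.*

The idea is that (2) splits the kernel of $\hat F$ into simpler kernels, stage by stage. We find a kernel that cannot be split at width $n$, and show that many approximate splittings do not help. Monotone data are the expansive motions of rigidity theory [15], from which we borrow this point of view.

A *frame* is a subspace $Z\subset\{z\in\mathbb R^N:\sum_iz_i=0\}$ of dimension $N-n-1$. It is a *frame of* a symmetric matrix $K$ if $z^\top Kz=0$ on $Z$. For the kernel of data $(y_i,g_i)$ and $\sum_i z_i=0$, we have

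$$z^\top Kz=-2\Big\langle\sum_iz_iy_i,\sum_iz_ig_i\Big\rangle. \tag{5}$$

Thus, if the $y_i$ have dimension at most $n<N$, all kernels with these $y_i$ have a common frame, on which $\sum_i z_iy_i=0$.

For a nonzero kernel $K^\circ$ of monotone data in $\mathbb R^n$, consider the following conditions.

- **(R1)** The graph of pairs $(i,j)$ with $K^\circ_{ij}=0$ is connected.
- **(R2)** If $Z$ is a frame of $K^\circ$, and $u,w\in\mathbb R^N_+$ are nonzero with $u\perp Z$, then $uw^\top+wu^\top$ is not supported in $\operatorname{supp}K^\circ$.
- **(R3)** Every symmetric matrix supported in $\operatorname{supp}K^\circ$ that shares a frame with $K^\circ$ is a multiple of $K^\circ$.

**Proposition 1** *If some $K^\circ$ satisfies (R1) and (R2), the assertion of Theorem 4 holds in dimension $n$ for deterministic problems. If it also satisfies (R3), the assertion holds for all problems.*

*Proof* For a nonzero matrix $K$ with nonnegative entries, let $|K|$ be the sum of the entries and put $\bar K=K/|K|$. We may assume that $|K^\circ|=1$. Let $\Pi$ retain the entries at which $K^\circ$ vanishes, and use the Frobenius norm.

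Call a matrix $H$ *elementary for $K$* in either of two cases:

- $H_{ij}=\|a_i-a_j\|^2$ for some vectors $a_i$;
- $H=uw^\top+wu^\top$ with $u,w\ge0$ and $u$ orthogonal to a frame of $K$.

There are $\delta>0$ and $C\ge2/\delta$ such that, whenever $\|\bar K-K^\circ\|<\delta$:

(a) every nonzero $H$ elementary for $K$ satisfies $\|\Pi\bar H\|\ge2\delta$;

(b) under (R3), every symmetric $H$ with entry sum zero that shares a frame with $K$ satisfies $\|H\|\le C\|\Pi H\|$.

Indeed, frames form a compact set, as do normalized squared-distance matrices and normalized $u,w$. If (a) failed for every $\delta$, a limit would contradict (R1) or (R2). If (b) failed for all $\delta$ and $C$, a limit would be a nonzero multiple of $K^\circ$ with entry sum zero.

Following Burkholder's method of special functions for martingale inequalities [1], define

$$\Psi(\bar K)=\|\bar K-K^\circ\|^2+C^2\big(|\Pi\bar K|-\|\Pi\bar K\|^2\big)-\delta^2.$$

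Call $K$ *admissible* if $K=0$ or $\Psi(\bar K)\ge0$. The entries of $\bar K$ lie in $[0,1]$, so $K$ is admissible whenever $\|\bar K-K^\circ\|\ge\delta$. On the other hand, $\Psi(K^\circ)=-\delta^2$.

Suppose that $K\ne0$ is a sum or an expectation of entrywise nonnegative matrices $H$. Weighting by $|H|$ gives a probability measure $\nu$ with $\bar K=\int\bar H\,d\nu$. Then

$$\int\Psi(\bar H)\,d\nu-\Psi(\bar K)=\int\Big(\|\bar H-\bar K\|^2-C^2\|\Pi(\bar H-\bar K)\|^2\Big)d\nu. \tag{6}$$

This yields two rules. In proving them we may assume that $\|\bar K-K^\circ\|<\delta$.

*Rule 1. If $K=H+K'$, with $K'$ admissible and $H$ elementary for $K$, then $K$ is admissible.* Assume that $H\neq0$. By (a), $H$ is admissible and $\|\Pi(\bar H-\bar K)\|\ge\delta$. Also $\|\bar H-\bar K\|\le2$, and $\bar K'-\bar K$ is a multiple of $\bar H-\bar K$. Hence (6) is nonpositive.

*Rule 2. Under (R3), an expectation of admissible matrices with a common frame is admissible.* Here (b), applied to $\bar H-\bar K$, shows that (6) is nonpositive.

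Consider a problem of width at most $n$. We show by backward induction that, almost surely, the kernel of $G_t$ at any $N$ points is admissible. Let $y_i,w_i$ be the corresponding decisions and residuals. By (2), this kernel is the sum of:

- a squared-distance matrix;
- the matrices $(y_{ik}w_{jk}+y_{jk}w_{ik})_{ij}$ for $k=1,\dots,n_t$;
- the conditional expectation of the kernels of $G_{t+1}$ at the points $y_i$.

The terms of the last two kinds have a common frame orthogonal to each vector $(y_{ik})_i$. The expectation is admissible by Rule 2, which is not needed for deterministic data. Rule 1 then adds the other terms one at a time, the squared-distance matrix last. The same argument, using (3), shows that all kernels of $\hat F$ are admissible.

Finally, extend the data $(p_i,f_i)$ of $K^\circ$ to a maximal monotone operator. By Minty's theorem [11], its Yosida approximation with parameter $\lambda>0$ is an everywhere defined Lipschitz monotone mapping. It sends $p_i+\lambda f_i$ to $f_i$. For small $\lambda$, its kernel at these points is not admissible. This persists under all sufficiently small changes of the values. Mollify, add a small multiple of the identity, and translate the points into $\mathbb R^n_+$. This gives $F$, $X$ and $\epsilon$. □

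### 4.3 Construction of rigid kernels

Both constructions use one normalization. Let $V$ have dimension $r+2$, and let $\alpha_i\in V^*$ and $\beta_j\in V$ satisfy $\alpha_i(\beta_j)\ge0$. Suppose that $e\in V$ and $e^*\in V^*$ satisfy

$$\alpha_i(e)>0,\qquad e^*(\beta_j)>0,\qquad e^*(e)=0. \tag{7}$$

Divide $\alpha_i$ by $\alpha_i(e)$ and $\beta_j$ by $e^*(\beta_j)$. In suitable coordinates we then have

$$\alpha_i=(a_i,d_i,1),\qquad\beta_j=(b_j,1,c_j),\qquad a_i,b_j\in\mathbb R^r. \tag{8}$$

**Proposition 2** *For every $n\ge2$, some $K^\circ$ satisfies (R1) and (R2).*

*Proof* We use a cross-polytope with one facet omitted. In $\mathbb R^{n+2}$, let the $\beta_j$ be $(1,\pm u_k)$, where the $u_k$ are the unit vectors of $\mathbb R^{n+1}$. Let the $\alpha_i$ be $(1,-\sigma)$ with $\sigma\in\{\pm1\}^{n+1}\setminus\{\mathbf1\}$. Then (7) holds for $e=(1,\mathbf1/n)$ and $e^*=(1,-n\mathbf1/(n+1))$.

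Take the data $(b_j,-a_i)$ over all pairs with $\alpha_i(\beta_j)=0$. The kernel entry of two pairs is $\alpha_i(\beta_{j'})+\alpha_{i'}(\beta_j)\ge0$. It vanishes when the pairs share $i$ or $j$. The incidence graph is connected, so (R1) holds.

Each $\alpha_i$ annihilates $n+1$ independent $\beta_j$. Each $\beta_j$ is annihilated by $n+1$ independent $\alpha_i$, since the vertices of an $n$-cube still span affinely after one is removed. Therefore the data having zero kernel with any given datum affinely span $\mathbb R^{2n}$.

Denote the data by $(p_l,f_l)$, and let $Z$ be a frame of their kernel. By (5), the image of $Z$ under $z\mapsto\sum_l z_l(p_l,f_l)$ has dimension at most $n$. Counting dimensions, $Z$ contains all affine dependencies of the data. Hence any $u\perp Z$ is an affine function of the data. If (R2) failed and $w_l>0$, then $u$ would vanish on all data having zero kernel with datum $l$. This forces $u=0$. □

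For (R3), we use the Birkhoff polytope with one vertex omitted. Let $V_0$ be the span of the $5\times5$ permutation matrices. It consists of the matrices whose row and column sums are all equal, and has dimension 17.

Let $I_0$ be the set of 25 cells, and let $J_0$ be the set of nonidentity permutations. Let $S_0$ be their incidence matrix, whose entry is one when the cell lies on the permutation. Its column space is $V_0$. We call the functions in its row space *linear*. They extend uniquely to functionals on $V_0$, and in particular to the identity.

Two cells are *compatible* if they lie in different rows and columns. A *move* is the difference of two permutation matrices that differ by a transposition. It is supported on a $2\times2$ block.

The next lemma says that $S_0$ is infinitesimally determined by its support and rank, up to scaling. Compare the slack realization spaces of [8].

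**Lemma 3** *Let $S'$ be supported in $\operatorname{supp}S_0$, and suppose that $S'^\top z$ is linear for every $z\in\ker S_0^\top$. Then $S'_{i\pi}=s_i+t_\pi$ on $\operatorname{supp}S_0$ for some $s$ and $t$.*

*Proof* Let $\sigma_a(\pi)$ be the entry of $S'$ at the cell of $\pi$ in row $a$. Define $\sigma'_b(\pi)$ likewise for column $b$. By hypothesis, $\ell_a=\sigma_a-\sigma_1$ and $\ell'_b=\sigma'_b-\sigma_1$ are linear. They agree at every $\pi\in J_0$ with $\pi(a)=b$.

A move $m$ avoiding row $a$ and column $b$ is the difference of two such permutations. Indeed, two pairs through $(a,b)$ give $m$, and at most one contains the identity. Hence $\ell_a(m)=\ell'_b(m)$. It follows that $\ell_a(m)$ has a common value $\rho(m)$ for all rows $a$ avoided by $m$.

The moves containing cell $(1,1)$ are independent up to sign, so some linear $\ell$ agrees with $\rho$ on them. A move in rows $c,c'$ is a signed sum of such moves within rows $1,c,c'$. Taking $a\notin\{1,c,c'\}$ shows that $\ell=\rho$ on every move.

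Thus $\ell_a-\ell$ vanishes on the moves avoiding row $a$, and so depends only on $\pi(a)$. Call it $s_{(a,\pi(a))}$, and take $t=\sigma_1+\ell$. □

**Lemma 4** *If $v\in V_0$ and $w\in V_0^*$ are nonzero, then some permutation $\pi$ with $w(\pi)\ne0$ contains a cell where $v\ne0$.*

*Proof* Suppose not. The support of $v$ is not contained in one row or column, so it contains two compatible cells. Relabel them as $(1,1)$ and $(2,2)$.

Since $w$ vanishes when $\pi(1)=1$, it has a coefficient matrix supported on row 1 and column 1, with zero at $(1,1)$. Thus $w(\pi)=c_b+c'_a$ when $\pi(1)=b\ne1$ and $\pi(a)=1$. Since $w$ vanishes when $\pi(2)=2$, we get $c_b+c'_a=0$ for $a,b\ge3$. Therefore

$$w(\pi)=c\,1_{\{\pi(1)=2\}}+c'\,1_{\{\pi(2)=1\}},$$

and by symmetry we may assume that $c\neq0$.

The permutations with $w\ne0$ then cover $(1,2)$ and all cells outside row 1 and column 2. This includes $(2,1)$, since $c'$ and $c+c'$ are not both zero. So $v$ vanishes on these cells. If $\rho$ is the common line sum of $v$, then $v_{a2}=\rho$ for $a\ge2$. Column 2 gives $4\rho=\rho$, so $v_{22}=0$, a contradiction. □

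**Proposition 3** *For every $n\ge16$, some $K^\circ$ satisfies (R1), (R2) and (R3).*

*Proof* Put $k=n-16$. Let $S$ be the block diagonal matrix with blocks $S_0$ and the identity of order $k$. It has rank $n+1$. Products of vectors below are entrywise.

*Step 1. Weights.* Perturb the linear function $4-\operatorname{fix}(\pi)$, where $\operatorname{fix}$ counts fixed points. We obtain $e^*\in V_0^*$ that is positive on $J_0$, negative at the identity, and takes distinct values at distinct permutations. In particular, $e^*(m)\ne0$ for every move $m$. We claim that

$$1_Ae^*\text{ is not linear when }\emptyset\ne A\subsetneq J_0. \tag{9}$$

Suppose that $w=1_Ae^*$ is linear. Each move $m$ is given by at least five pairs $\pi,\pi'\in J_0$. If $A$ separates a pair, then $w(m)$ equals $e^*(\pi)$ or $-e^*(\pi')$. As the values are distinct, at most two pairs are separated. An unseparated pair gives $w(m)\in\{0,e^*(m)\}$. By positivity, no pair is then separated. The transposition graph on $J_0$ is connected, which proves (9).

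Next choose an entrywise positive $e\in V_0$ with $e^*(e)=-k$ and

$$1_Ae\notin V_0\text{ when }\emptyset\ne A\subsetneq I_0. \tag{10}$$

Since $e^*$ takes both signs on the positive matrices in $V_0$, the first two requirements define a nonempty relatively open subset of a hyperplane. For each $A$, the difference between the sums over $A$ in two suitable rows is a nonzero functional on $V_0$. Its values at permutations lie in $\{0,\pm1\}$, so it is not a multiple of $e^*$. A generic $e$ therefore satisfies (10).

Extend $e$ and $e^*$ by ones on the identity block. Then (7) holds on the column space of $S$, with $\alpha_i$ the coordinates and $\beta_j$ the columns.

*Step 2. The kernel.* In (8) we now have $r=n-1$. Take the datum $(0,-(a_i,d_i))$ for each row $i$, and the datum $((b_j,1),(0,c_j))$ for each column $j$. Their kernel is

$$K^\circ=D^{-1}\mathbf SD^{-1},\qquad\mathbf S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad D=\operatorname{diag}(e,e^*).$$

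The data are monotone, and (R1) holds because $S$ has a zero entry. Since $K^\circ$ has rank greater than two, (R2) follows from (R3).

After scaling by $D$, condition (R3) takes the following form. We are given a subspace $Z\perp(e,e^*)$ of dimension $N-n-1$, and a matrix $S'$ supported in $\operatorname{supp}S$. The quadratic forms of $\mathbf S$ and of the corresponding $\mathbf S'$ vanish on $Z$. We must show that $S'$ is a multiple of $S$.

The matrix $\mathbf S$ has $n+1$ eigenvalues of each sign. Hence $Z$ is maximal isotropic, and

$$\ker\mathbf S\subset Z,\qquad Y:=Z^\perp=\mathbf SZ,\qquad\mathbf S'Z\subset Y,\qquad(e,e^*)\in Y. \tag{11}$$

*Step 3. Reduction to scalings.* Apply (11) to $(z,0)$ with $z\in\ker S^\top$. Lemma 3 gives

$$S'=\operatorname{diag}(s)S+S\operatorname{diag}(t).$$

Thus $\mathbf S'(z,0)=\mathbf S(sz,0)$, and (11) gives $(sz,0)\in Z$. Likewise $(0,tz')\in Z$ for $z'\in\ker S$. Orthogonality to $(e,e^*)$ shows that, on the first block, $se\in V_0$ and $te^*$ is linear.

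Isotropy gives $(sz)^\top S(tz')=0$. Hence Lemma 3 applies again, now to $\operatorname{diag}(s)S_0\operatorname{diag}(t)$. In particular,

$$(s_i-s_{i'})(t_\pi-t_{\pi'})=0\quad\text{if cells }i,i'\text{ both lie on }\pi,\pi'\in J_0. \tag{12}$$

*Step 4. Either $s$ is constant on $I_0$ or $t$ is constant on $J_0$.* Suppose that $s$ is not constant. Call a compatible pair of cells *mixed* if $s$ differs on it. Mixed pairs exist.

By (12), $t$ has one value $\mu$ on the members of $J_0$ through a mixed pair. The linear function $te^*-\mu e^*$ then vanishes on all six permutations through the pair, because the three even ones and the three odd ones have the same sum. Consequently $\mu=(te^*)(m)/e^*(m)$ for every move $m$ in the complementary $3\times3$ block.

Two mixed pairs sharing a cell have such a move in common, so they have the same $\mu$. For any two mixed pairs, some cell is compatible with all their cells. It forms a mixed pair with a member of each. Thus $\mu$ is the same for all mixed pairs.

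Put $w=te^*-\mu e^*$. We have shown that $s$ is constant on every permutation, including the identity, at which $w\ne0$.

Suppose that $w\ne0$. It vanishes at some permutations, so $w(m)\ne0$ for some move $m$. Every matching of the $3\times3$ block complementary to $m$ extends to a permutation with $w\ne0$. Hence $s$ has a single value $\lambda$ on that block. Every permutation meets the block. Therefore the nonzero matrix $(s-\lambda)e\in V_0$ vanishes along every permutation with $w\ne0$. This contradicts Lemma 4. So $w=0$, and $t$ is constant on $J_0$.

*Step 5. Conclusion.* If $s$ is constant on $I_0$, we can redefine $t$ so that $S'=S\operatorname{diag}(t)$. By (11), the projection of $Y$ onto its second component is invariant under multiplication by $t$. It contains $e^*$, so it contains $1_Ae^*$ for each level set $A$ of $t$. By (9), $t$ is constant on $J_0$. If instead $t$ is constant on $J_0$, the symmetric argument uses (10).

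In both cases, after subtracting a multiple of $S$, the matrix $S'$ is zero on the first block and diagonal on the identity block. Then $\mathbf S'=\mathbf T\mathbf S$, where the diagonal matrix $\mathbf T$ carries this diagonal on both components. By (11), $\mathbf TY\subset Y$.

Let $A$ be the support of this diagonal. Applying a polynomial in $\mathbf T$ to $(e,e^*)$ gives $y=(1_A,1_A)\in Y$. Write $y=\mathbf S\zeta$ with $\zeta\in Z$. Then $\zeta$ equals one on both copies of $A$, so $0=\langle y,\zeta\rangle=2\,\#A$. Thus $A$ is empty, and (R3) holds. □

Theorem 4 follows from Propositions 1, 2 and 3.

*Remark 2* Conditional sampling as in [10] preserves the stage dimensions and, almost surely, Assumption 1. Hence Theorems 3 and 4 apply to all SAA problems, for all sample sizes. They also hold if $A_t,C_t,h_t$ depend on $\xi_{[t+1]}$ and stand inside $\mathbb E_t$, since replacing these data by their conditional means leaves the proof of Lemma 1 unchanged.

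## 5 Concluding remarks

We have determined two thresholds for the first-stage mappings of strongly monotone multistage SLCPs. At bounded width, three stages are necessary and sufficient for universality when $n\ge2$. At unbounded horizon, width $n+1$ is necessary and sufficient when $n\ge16$, and when $n\ge2$ for deterministic data. The positive results give no bound on the condition numbers of the approximating problems, which also governs methods such as progressive hedging [13].

Two questions remain. We do not know whether stochastic problems of width $n$ are universal for $2\le n\le15$. The number 16 comes from our choice of polytope, and any smaller kernel satisfying (R1)–(R3) would settle its own dimension. We also do not know the least universal width for three stages. For $n\ge16$, it lies between $n+1$ and $2n+1$.
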